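# A short proof of the bias rate of the BLOP matching estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof that the conditional bias of the BLOP matching estimator of the ATE is $O_p(N^{-2/k})$, the rate stated by Cominetti, Díaz & Rivera (2014). We assume random sampling, unconfoundedness, two-sided overlap, twice continuously differentiable regression functions, and a covariate density bounded above and away from zero on a convex body in $\mathbb R^k$. The boundary of that body need not be smooth. The proof rests on one exchange of weights and one volume estimate, and it uses no distribution theory for nearest neighbors. For affine regression functions it gives the rate $O_p(N^{-1/k-2/(k+1)})$. Examples show that the earlier claim of an arbitrarily fast polynomial rate in the affine case is false, and that one-sided overlap is not enough for the ATE.

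**Keywords:** Matching estimator, treatment effect, conditional bias, random convex hull.

**JEL Classification:** C01, C14, C61.

## 1 Introduction

A matching estimator is biased because units and their matches have different covariates. For nearest-neighbor matching on $k$ continuous covariates, Abadie & Imbens (2006) bound the conditional bias by $O_p(N^{-1/k})$. The *BLOP matching estimator* of Díaz, Rau & Rivera (2015) chooses its weights through a bi-level optimization problem. It first finds the convex combinations of units in the opposite group that come closest to the unit being matched. In the version studied here, it then selects among them one with the least weighted sum of squared distances.

The main theorem of Cominetti, Díaz & Rivera (2014), henceforth CDR, is their Theorem 4.1. It states that the conditional bias of this estimator is $O_p(N^{-2/k})$. Their argument, the only earlier one we know of, uses the joint density of the matching discrepancies, the formula of Wendel (1962) and Cover & Efron (1967), and the moment expansions of Evans, Jones & Schmidt (2002). It also has a gap at the boundary of the support. Their Theorem 3.1 bounds the probability that a treated unit lies outside the convex hull of $N_0$ controls by a multiple of $N_0^k2^{-N_0}$. But if both groups have the same covariate law, that unit has the largest first coordinate of the $N_0+1$ points with probability $1/(N_0+1)$, and it then lies outside the hull.

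This paper proves the rate $N^{-2/k}$ without any of those tools, and with the boundary included. The proof covers every dimension and every compact convex support with nonempty interior, under random sampling, two-sided overlap and the regularity conditions of §2.1. Its main observation is that, when a unit is used as a match, the midpoint of the matched pair is not surrounded by nearby potential matches. This event involves a single pair and forces one of $2^k$ fixed simplices to be empty. What remains is to estimate volumes, which we do by integrating the second differences of a convex function.

Two points in the printed statement of CDR must be corrected, as the examples in §4.2 show. First, their overlap condition is printed with a uniform bound on one side only. We use the two-sided condition of Abadie & Imbens (2006), which is the one their Remark 2.1 says they adopt. Second, their theorem adds that the bias is $o_p(N^{-\beta})$ for every $\beta$ when the regression functions are affine. This is false in every dimension, and we prove the rate $N^{-1/k-2/(k+1)}$ in its place. We do not address their separate results on variance and asymptotic normality.

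Several ingredients have precedents. The Taylor bound (2) is the starting point of CDR. The link between the second optimization problem and the empty balls of a Delaunay triangulation is known: see Rajan (1994) and, for treatment effects, Abadie & L'Hour (2021), Abadie & Shang (2026) and Opocher (2026). Lemma 2.1 is a version of the familiar fact that a ball containing two points contains half of the ball having them as a diameter. The symmetric regions in §3 come from Macbeath (1952). Their use for random convex hulls is due to Bárány & Larman (1988), and Lemma 3.1 and Proposition 3.1(i) are versions of their estimates, proved here directly. Lemma 3.2 plays the part of the rolling-ball estimate of Schütt & Werner (1990). Finally, Viel, Truquet & Yamane (2025) obtain the rate $N^{-2/k}$, $k\ge2$, for nearest-neighbor matching with Lipschitz densities. Our treatment of the first-order term near the boundary resembles theirs, but the BLOP may also use distant matches, and these need a different argument.

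## 2 Preliminaries

### 2.1 Setting and standing assumptions

Each unit has a treatment indicator $W\in\{0,1\}$, covariates $X\in\mathbb X\subset\mathbb R^k$, and potential outcomes $Y(0),Y(1)$, of which $Y=Y(W)$ is observed. Put $\mu_w(x)=\mathbb E(Y(w)\mid X=x)$ and $e(x)=\mathbb P(W=1\mid X=x)$. A sample has $N_0$ controls and $N_1$ treated units, and $N=N_0+N_1$.

**Assumption 1. Support:** *$\mathbb X$ is compact and convex with nonempty interior, and $X$ has a density $f$ that is bounded above and away from zero on $\mathbb X$.*

**Assumption 2. Unconfoundedness:** *given $X$, the treatment $W$ is independent of $(Y(0),Y(1))$.*

**Assumption 3. Overlap:** *$\eta\le e(X)\le1-\eta$ almost surely, for some $\eta>0$.*

**Assumption 4. Smoothness:** *$\mu_0$ and $\mu_1$ are twice continuously differentiable on $\mathbb X$.*

**Assumption 5. Sampling:** *the observations $(W_i,X_i,Y_i)$, $i\le N$, are independent copies of $(W,X,Y)$.*

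**Remark 2.1.** *With overlap read as two-sided, the assumptions of CDR imply these. They also require bounded derivatives of $f$ and bounded conditional variances, which we do not need.*

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_r$ for the closed ball of radius $r$ about the origin, $|A|$ for the volume of $A$, $\mathbf{co}$ for convex hull, and $\Delta_n$ for the set of probability vectors in $\mathbb R^n$. Translating or dilating the covariates does not change the weights defined below. We may therefore assume that
$$0\in\operatorname{int}\mathbb X,\qquad \operatorname{diam}\mathbb X\le1 .$$
In particular, $\mathbb X$ and its projections on coordinate hyperplanes have volume at most one. The constant $C$ may change from line to line. It depends only on $\mathbb X$ and the bounds in the assumptions.

### 2.2 The estimator and the idea behind the proof

Consider a point $x\in\mathbb X$ and potential matches $Z_1,\dots,Z_n\in\mathbb X$, which we call *donors*. The two levels of the BLOP have values
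$$F(x)=\min_{\lambda\in\Delta_n}\Big\|x-\sum_j\lambda_jZ_j\Big\|,\qquad S(x)=\min_{\lambda\in\Lambda(x)}\sum_j\lambda_j\|Z_j-x\|^2,$$
where $\Lambda(x)$ is the solution set of the first problem. A solution of the second problem is a vector of *BLOP weights* for $x$. Ties may be broken in any measurable way based on the covariates and treatments.

Let $\lambda^i$ be BLOP weights for $X_i$, with the opposite group as donors. The estimator of the ATE is
$$\widehat\tau^b=\frac1N\sum_{i=1}^N(2W_i-1)\Big(Y_i-\sum_{j:W_j\ne W_i}\lambda^i_jY_j\Big).$$
The estimator of the ATT averages the same terms over the treated units. Their conditional biases, as defined in CDR, are
$$B^b=\frac1N\sum_{i=1}^N(2W_i-1)B_i,\qquad B^b_{tre}=\frac1{N_1}\sum_{i=1}^NW_iB_i,\tag{1}$$
where
$$B_i=\mu_{1-W_i}(X_i)-\sum_{j:W_j\ne W_i}\lambda_j^i\,\mu_{1-W_i}(X_j).$$
We set both biases to zero if a group is empty. By Taylor's formula at $x$, any BLOP weights satisfy
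$$\Big|\mu_w(x)-\sum_j\lambda_j\mu_w(Z_j)\Big|\le C\,F(x)+C\,S(x),\tag{2}$$
and the last term can be dropped when $\mu_w$ is affine.

The difficulty is to bound $S$, since the donors that receive weight need not be the nearest ones. The following lemma is all that we need to know about them. It holds whether or not $x$ lies in the convex hull of the donors. Say that a point $m$ is *$r$-surrounded* if
$$m\in\mathbf{co}\{Z_i:\|Z_i-m\|\le r\}.$$

**Lemma 2.1.** *Let $\lambda$ be BLOP weights for $x$, with $\lambda_j>0$ and $Z_j\neq x$. Put $m=(x+Z_j)/2$ and $r=\|Z_j-x\|/2$. Then $m$ is not $r$-surrounded.*

*Proof.* Suppose that $m=\sum_i\xi_iZ_i$, where $\xi\in\Delta_n$ is supported on donors within distance $r$ of $m$. Let $\delta_j$ be the unit mass at $j$, and set
$$\lambda'=\lambda+\varepsilon(2\xi-\lambda-\delta_j),\qquad \varepsilon=\lambda_j/2 .$$
Then $\lambda'\in\Delta_n$. If $p=\sum_i\lambda_iZ_i$, then $\sum_i\lambda_i'Z_i=p+\varepsilon(x-p)$, which is at least as close to $x$ as $p$ is. Hence $\lambda'\in\Lambda(x)$. Moreover,
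$$\sum_i\xi_i\|Z_i-x\|^2=\sum_i\xi_i\|Z_i-m\|^2+\|m-x\|^2\le2r^2 .$$
The second-level cost of $\lambda'$ is therefore at most
$$S(x)+\varepsilon\big(4r^2-S(x)-4r^2\big)=(1-\varepsilon)S(x).$$
Since $S(x)\ge4\lambda_jr^2>0$, this contradicts the optimality of $\lambda$. □

## 3 Some estimates in geometric probability

For $m\in\mathbb X$ and $r\ge0$, define
$$D_m=\{u:\ m+u\in\mathbb X,\ m-u\in\mathbb X\},\qquad V(m,r)=|D_m\cap\mathbb B_r| .$$
The set $D_m$ is compact, convex and symmetric about the origin, and $V$ is continuous.

### 3.1 The probability of not being surrounded

**Lemma 3.1.** *Let $n\ge0$ donors be drawn independently from a density that is at least $a>0$ on $\mathbb X$, and put $c=a/(2^kk!)$. Then, for $m\in\mathbb X$ and $r\ge0$,*
$$\mathbb P(m\text{ is not }r\text{-surrounded})\le2^ke^{-cnV(m,r)} .$$

*Proof.* Let $A=D_m\cap\mathbb B_r$. We may assume $|A|>0$. Choose $u_1,\dots,u_k\in A$ to maximize $d=|\det(u_1,\dots,u_k)|$, as in Auerbach's lemma. By Cramer's rule, every point of $A$ has coordinates in $[-1,1]$ in this basis, so $|A|\le2^kd$. The $2^k$ simplices
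$$m+\mathbf{co}\{0,\sigma_1u_1,\dots,\sigma_ku_k\},\qquad\sigma\in\{-1,1\}^k,$$
lie in $m+A\subset\mathbb X$ and have volume $d/k!$. For each of them, the probability of containing no donor is thus at most $e^{-cn|A|}$.

If $m$ is not $r$-surrounded, separation gives a vector $v$ with $\langle v,Z_i-m\rangle<0$ for every donor within distance $r$ of $m$. Choose $\sigma$ so that $\langle v,\sigma_lu_l\rangle\ge0$ for all $l$. The corresponding simplex contains no donor, and a union bound finishes the proof. □

### 3.2 The volume of the symmetric regions

We now show that $V$ is rarely small. For $0<t\le1$ and a unit vector $\theta$, consider the thin disc
$$T_{t,\theta}=\{z:\ \|z\|\le t,\ |\langle\theta,z\rangle|\le t^2\}.$$
Let $E_t$ be the set of $m\in\mathbb X$ for which $D_m$ contains $T_{t,\theta}$ for no $\theta$. Its complement in $\mathbb X$ is closed, so it is measurable.

**Lemma 3.2.** *For $0<t\le1$, we have $|E_t|\le Ct^2$.*

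*Proof.* Let $\phi(x)=\inf\{\rho>0:x\in\rho\mathbb X\}$. This function is convex, positively homogeneous and $L$-Lipschitz for some $L$, and $\mathbb X=\{\phi\le1\}$. With $h=\sqrt k\,t$ and $\mathbf e_1,\dots,\mathbf e_k$ the standard basis, put
$$H(x)=Lt^2+\sum_{l=1}^k\big[\phi(x+h\mathbf e_l)+\phi(x-h\mathbf e_l)-2\phi(x)\big].$$
The $l$th bracket is $q(x)-q(x-h\mathbf e_l)$, where $q(x)=\phi(x+h\mathbf e_l)-\phi(x)$ satisfies $|q|\le Lh$. Its integral along a chord of $\mathbb X$ parallel to $\mathbf e_l$ is a difference of two integrals of $q$ over intervals of length $h$, and so is at most $2Lh^2$. By Fubini's theorem,
$$\int_{\mathbb X}H\le Ct^2.\tag{3}$$

Given $x$, take a subgradient $g$ of $\phi$ at $x$ and write $g=\|g\|\theta$, where $\theta$ is a unit vector and $\|g\|\le L$. The function $z\mapsto\phi(x+z)-\phi(x)-\langle g,z\rangle$ is convex and nonnegative. On $\mathbb B_t\subset\mathbf{co}\{\pm h\mathbf e_l:l\le k\}$ it is therefore at most the sum of its values at the points $\pm h\mathbf e_l$, which is $H(x)-Lt^2$. Hence
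$$\phi(x+z)\le\phi(x)+H(x)\qquad\text{for all }z\in T_{t,\theta}.\tag{4}$$

Now let $m\in E_t$, $0<\rho\le1$ and $x=\rho m$, and take $\theta$ as in (4). Since $T_{t,\theta}$ is symmetric and is not contained in $D_m$, some $z\in T_{t,\theta}$ has $\phi(m+z)>1$. As $\rho z\in T_{t,\theta}$, we get
$$\phi(x)\le\rho<\phi(x+\rho z)\le\phi(x)+H(x).$$
Thus $\rho E_t\subset\{x\in\mathbb X:\phi(x)\le\rho<\phi(x)+H(x)\}$. Taking volumes and integrating over $\rho\in(0,1]$ gives $|E_t|/(k+1)\le\int_{\mathbb X}H$, and (3) applies. □

For $s>0$, define the compact set
$$G_s=\{(m,u):\ m\in\mathbb X,\ u\in D_m,\ V(m,\|u\|)\le s\}.$$

**Proposition 3.1.** *For every $s>0$,*
$$\text{(i)}\quad|\{m\in\mathbb X:V(m,1)\le s\}|\le Cs^{2/(k+1)},\qquad\quad\text{(ii)}\quad\iint_{G_s}\|u\|^2\,du\,dm\le Cs^{1+2/k}.$$

*Proof.* Put $\kappa=2^k/k!$. The convex hull of $k$ orthogonal vectors and their negatives has volume $\kappa$ times the product of their lengths.

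(i) Define $t$ by $\kappa t^{k+1}=2s$. The claim is trivial if $t>1$. Otherwise, every $m\notin E_t$ has $V(m,1)\ge|T_{t,\theta}|\ge\kappa t^{k+1}>s$, and Lemma 3.2 applies.

(ii) For fixed $m$, the section $\{u:(m,u)\in G_s\}$ has volume at most $s$, because it lies in $D_m\cap\mathbb B_{\|u^*\|}$, where $u^*$ is a longest vector in the section. If $k=1$, then $2|u|=V(m,|u|)\le s$ on $G_s$, and the claim follows.

Let $k\ge2$, and define $r_0$ by $\kappa r_0^k=2s$. For $r_0\le r\le1$, define $t$ by $r^{k-1}t^k=r_0^k$, so that $t\le1$. We claim that
$$(m,u)\in G_s\ \text{ and }\ \|u\|\ge r\quad\Longrightarrow\quad m\in E_t.\tag{5}$$
Suppose instead that $D_m\supset T_{t,\theta}$. If $r\le t^2$, then $D_m\supset\mathbb B_r$, so $V(m,r)\ge\kappa r^k\ge2s$. If $r>t^2$, choose an orthonormal basis $v_1,\dots,v_k$ with $v_1=u/\|u\|$ and with $v_2,\dots,v_{k-1}$ orthogonal to $\theta$. Then $D_m\cap\mathbb B_r$ contains
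$$\pm r\,v_1,\qquad\pm rt\,v_l\quad(1<l<k),\qquad\pm t^2v_k,$$
so $V(m,r)\ge\kappa r^{k-1}t^k=2s$. Both cases contradict $V(m,r)\le V(m,\|u\|)\le s$, which proves (5).

By (5) and Lemma 3.2, for $r_0\le r\le1$ the part of $G_s$ where $\|u\|\ge r$ has volume at most $Cst^2=Csr_0^2r^{2/k-2}$. Also $|G_s|\le s$, and $\|u\|\le1$ on $G_s$. Therefore
$$\iint_{G_s}\|u\|^2\,du\,dm=\int_0^12r\,\big|G_s\cap\{\|u\|\ge r\}\big|\,dr\le sr_0^2+Csr_0^2\int_0^1r^{2/k-1}dr\le Cs^{1+2/k}.\qquad\square$$

## 4 Asymptotic bias of the BLOP matching estimator

### 4.1 The rate of the conditional bias

We first bound the two terms of (2), averaged over the point being matched.

**Proposition 4.1.** *Let $n\ge1$ donors be drawn independently from a density on $\mathbb X$ that is bounded above and away from zero. Then*
$$\mathbb E\int_{\mathbb X}S(x)\,dx\le Cn^{-2/k},\qquad\mathbb E\int_{\mathbb X}F(x)\,dx\le Cn^{-1/k-2/(k+1)}.$$

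*Proof.* By Lemma 2.1, $S(x)$ is at most the sum of $\|Z_j-x\|^2$ over those $j$ for which $(x+Z_j)/2$ is not $\tfrac12\|Z_j-x\|$-surrounded by the other $n-1$ donors. Condition on $Z_j=y$ and apply Lemma 3.1 to those donors. Since $V\le1$, replacing $n-1$ by $n$ costs only a constant factor. The substitution $x=m-u$, $y=m+u$ gives
$$\mathbb E\int_{\mathbb X}S\le Cn\int_{\mathbb X}\int_{D_m}\|u\|^2e^{-cnV(m,\|u\|)}\,du\,dm .$$
Write $e^{-cnV}=\int_V^\infty cn\,e^{-cns}ds$ and use Proposition 3.1(ii). This yields
$$\mathbb E\int_{\mathbb X}S\le Cn^2\int_0^\infty s^{1+2/k}e^{-cns}\,ds\le Cn^{-2/k}.$$

Next, if $F(x)>0$, then $x$ is not $1$-surrounded. Lemma 3.1 and Proposition 3.1(i) give, in the same way,
$$\int_{\mathbb X}\mathbb P(F(x)>0)^{1/2}dx\le Cn\int_0^\infty s^{2/(k+1)}e^{-cns/2}\,ds\le Cn^{-2/(k+1)}.\tag{6}$$
For $0<r\le1$, the set $x+r(\mathbb X-x)$ lies in $\mathbb X$, is within distance $r$ of $x$, and has volume $r^k|\mathbb X|$. It contains no donor if $F(x)>r$. Hence $\mathbb P(F(x)>r)\le e^{-a|\mathbb X|nr^k}$, where $a$ is the lower bound on the density. Since $F\le1$, integration gives $\mathbb E\,F(x)^2\le Cn^{-2/k}$. By the Cauchy–Schwarz inequality,
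$$\mathbb E\,F(x)\le Cn^{-1/k}\,\mathbb P(F(x)>0)^{1/2},$$
and (6) completes the proof. □

**Theorem 4.1.** *Under Assumptions **1**–**5**,*
$$\mathbb E|B^b|\le CN^{-2/k},\qquad\text{and hence}\qquad B^b=O_p(N^{-2/k}).$$
*If $\mu_0$ and $\mu_1$ are also affine, both statements hold with $N^{-1/k-2/(k+1)}$ in place of $N^{-2/k}$.*

*Proof.* Let $\gamma=2/k$ in general and $\gamma=1/k+2/(k+1)$ in the affine case. The second exponent is at least as large as the first. Conditionally on $W_1,\dots,W_N$, the covariates are independent. Their density is proportional to $fe$ for treated units and to $f(1-e)$ for controls, and both densities are bounded above and away from zero. If both groups are nonempty, (2) and Proposition 4.1 give
$$\mathbb E\big(|B_i|\ \big|\ W_1,\dots,W_N\big)\le CN_{1-W_i}^{-\gamma}.\tag{7}$$
By Hoeffding's inequality, $\min(N_0,N_1)\ge\eta N/2$ except on an event of probability at most $2e^{-\eta^2N/2}$. On that event we use $|B^b|\le C$. Averaging (7) as in (1) gives $\mathbb E|B^b|\le CN^{-\gamma}$, and Markov's inequality gives the stochastic order. □

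The same argument yields the rate that CDR state for the ATT.

**Corollary 4.1.** *Suppose that Assumptions **1**, **2** and **4** hold and that $0<e(X)\le1-\eta$ almost surely. Let $N_0$ controls and $N_1$ treated units be drawn independently from their conditional laws, with $N_1^\alpha=O(N_0)$ for some $\alpha>0$. Then $B^b_{tre}=O_p(N_1^{-2\alpha/k})$.*

*Proof.* For a treated unit, (7) needs both bounds on the control density but only an upper bound on the treated density. These bounds hold here, so $\mathbb E|B^b_{tre}|\le CN_0^{-2/k}$. □

Under the respective hypotheses, $\sqrt N\,B^b$ thus tends to zero in probability when $k\le3$, and $\sqrt{N_1}\,B^b_{tre}$ does so when $\alpha>k/4$.

### 4.2 Affine regression functions and one-sided overlap

The two examples below justify the corrections described in the introduction. They are not used in the proof of Theorem 4.1.

The first shows that the affine clause of CDR fails already for $\beta=2$. CDR use the word "flat" for a regression function that is linear in the covariates. If it were read as "constant", the bias would be identically zero.

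**Proposition 4.2.** *Let $X$ be uniform on $[0,1]^k$, let $W$ be an independent fair coin, let $Y(0)$ be the first coordinate of $X$, and let $Y(1)=0$. Under random sampling,*
$$\liminf_{N\to\infty}\ \mathbb P\Big(|B^b|>\frac1{2N^2}\Big)>0 .$$

*Proof.* Let $p$ be the projection onto the convex hull of the controls. Then $NB^b=\sum_{i:W_i=1}\zeta_i$, where $\zeta_i$ is the first coordinate of $X_i-p(X_i)$.

Let $\mathcal A$ be the event that $N_1\ge N/3$, that the hull has volume at least $1/2$, and that no control has first coordinate above $1-2/N$. The first two conditions hold with probability tending to one, the second by (6) and Markov's inequality. The third has probability $(1-1/N)^N$. Hence $\mathbb P(\mathcal A)\to e^{-1}$.

Condition on treatments and control covariates for which $\mathcal A$ holds. The $\zeta_i$ are then independent, with $\mathbb P(\zeta_i=0)\ge1/2$ and $\mathbb P(\zeta_i>1/N)\ge1/N$. Let $(\zeta_i')$ be an independent copy of $(\zeta_i)$. Lévy's inequality states that $\mathbb P(\max_i|U_i|>v)\le2\,\mathbb P(|\sum_iU_i|>v)$ for independent symmetric variables $U_i$ and $v>0$; see Ledoux & Talagrand (1991, Proposition 2.3). It gives
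$$1-e^{-1/6}\le\mathbb P\Big(\max_i|\zeta_i-\zeta_i'|>\frac1N\Big)\le2\,\mathbb P\Big(\Big|\sum_i(\zeta_i-\zeta_i')\Big|>\frac1N\Big)\le4\,\mathbb P\Big(\Big|\sum_i\zeta_i\Big|>\frac1{2N}\Big).$$
Integrating over $\mathcal A$ proves the claim. □

The second example satisfies the overlap condition as printed in CDR, which keeps $e(X)$ away from one but only requires it to be positive.

**Proposition 4.3.** *Let $k=1$, let $X$ be uniform on $[0,1]$, and let $e(x)=x^2/2$, $Y(1)=X$ and $Y(0)=0$. Under random sampling, $B^b$ is not $O_p(N^{-2})$.*

*Proof.* Let $p$ be the projection onto the interval $[\ell,\ell']$ spanned by the treated units. Then $NB^b=\sum_{i:W_i=0}(p(X_i)-X_i)$. Every term is at least $-(1-\ell')$, and $1-\ell'=O_p(N^{-1})$.

The probability that no treated unit lies below $N^{-1/3}$ is $(1-1/(6N))^N\to e^{-1/6}$. With probability tending to one, at least $N^{2/3}/4$ controls lie below $N^{-1/3}/2$. When both events occur, each of those controls contributes at least $N^{-1/3}/2$ to the sum. Thus $B^b\ge N^{-2/3}/8-O_p(N^{-1})$ on an event whose probability tends to $e^{-1/6}$. □
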